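# Learning convolution operators on compact Abelian groups: an elementary proof of the error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the finite sample bounds of Magnani, De Vito, Hennig and Rosasco for the ridge regression estimator of a convolution operator on a compact Abelian group. Their proof relies on one Bernstein inequality for random operators and on another for random vectors in a Hilbert space. We give a short proof that uses neither. In Fourier coordinates, the inputs are controlled by the inequality $e^{-t}\le 1-t/2$ on $[0,1]$, and the noise by expanding the square of a smoothed norm. The only tail bound needed is Markov's inequality. Both error bounds follow from one estimate, for all admissible exponents, with explicit constants and an explicit sample size.

## 1. Introduction

Many learning problems ask for a map between function spaces to be recovered from noisy examples. Guarantees for such problems usually come from the general theory of ridge regression, whose hardest step compares an empirical covariance operator with its mean. When the map has symmetries, one may hope to do without this machinery.

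This paper treats convolution operators on a compact Abelian group $G$. The data are $n$ independent pairs satisfying
$$Y_i=X_i*w_*+\epsilon_i ,$$
and the kernel $w_*$ is estimated by ridge regression in a translation invariant Hilbert space $\mathcal H$. Magnani, De Vito, Hennig and Rosasco [1, Theorem 4.1] bound, with high probability, both the prediction error and the error in $\mathcal H$. Our aim is a simpler proof of their theorem. We first place the argument among earlier ones.

### 1.1. Related work

We know of no proof of this theorem besides the original one. The following lines of work are the closest.

**Learning convolution kernels.** The proof in [1] adapts the error decomposition of [2, 3]. It applies Tropp's matrix Bernstein inequality [4], extended to operators as in [5], and Pinelis' vector Bernstein inequality [6]. We keep from [1] the Fourier formula for the estimator and the separation of inputs, noise and bias. Mean squared error bounds for other estimators, in more general kernel models, appear in [7, 8].

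**Diagonal operator learning.** De Hoop, Kovachki, Nelsen and Stuart [9] study operators with a known eigenbasis one coordinate at a time, and convolutions are among their examples. Their noise is Gaussian and independent of the input. Here it may depend on the input, and its Fourier coefficients may depend on each other.

**Elementary analyses of ridge regression.** Mourtada and Rosasco [10] avoid matrix concentration by an exchangeability argument. Their bound concerns scalar outputs and holds in expectation, so it does not give the exponential confidence required here.

**Sums of random vectors.** Iterating a one-step bound on an exponential function of the norm is the method of Pinelis and Sakhanenko [11, 6], who use the hyperbolic cosine. We use $\exp\sqrt{N+\|z\|^2}$ instead, a rescaling of a standard Lyapunov function for Langevin algorithms [12]. Tail bounds that separate the dimension from the confidence level are known, see for instance [13, 14], and we claim no novelty for this phenomenon.

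### 1.2. Contribution

The proof rests on two observations.

First, the empirical covariance is diagonal for every sample, and only a lower bound on it is needed. At a frequency whose eigenvalue is at most the regularization parameter $\lambda$, the penalty already supplies this bound. The other frequencies are no more numerous than the effective dimension $N$. A scalar estimate and a finite union bound therefore replace operator concentration.

Second, an increment of $\sqrt{N+\|z\|^2}$ in the direction $v$ exceeds its linear part by at most $\|v\|^2/(2\sqrt N)$. This bounds the noise in a few lines. The confidence parameter $\tau$ then enters as $\sqrt N+\tau$ instead of $\sqrt{N\tau}$, which gives a constant independent of $\tau$ in the bound in $\mathcal H$.

No result of [1] and no external concentration theorem is used.

### Plan of the paper

Sections 2 and 3 describe the setting and the estimator. Section 4 states the theorem and compares it with [1], and Section 5 concludes. The complete proof is in Appendix A.

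### Notation

We write $\|\cdot\|_p$ for the norm of $L^p=L^p(G)$, and $b^{-1}=0$ when $b=+\infty$. Random variables in Banach spaces are strongly measurable, as Bochner integration requires.

## 2. Background on harmonic analysis

The group $G$ carries its Haar probability measure. Its characters $e_\xi$, indexed by the dual group $\widehat G$, form an orthonormal basis of $L^2$. For $x\in L^1$, let $\widehat x(\xi)=\int_G x\,\overline{e_\xi}$. At most countably many of these coefficients are nonzero. For $x\in L^1$ and $y\in L^2$ we have $x*y\in L^2$ and
$$|\widehat x(\xi)|\le\|x\|_1,\qquad \widehat{x*y}=\widehat x\,\widehat y,\qquad \|y\|_2^2=\sum_\xi|\widehat y(\xi)|^2. \tag{1}$$
These facts can be found in [15].

## 3. Learning convolution operators with regularization

The setting is that of [1].

### 3.1. Statistical model

The input $X\in L^1$ satisfies $\|X\|_1\le D_X$ almost surely. The output is $Y=X*w_*+\epsilon$, where $w_*$ belongs to the space $\mathcal H$ defined below. The noise $\epsilon\in L^2$ satisfies
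$$\mathbb E[\epsilon\mid X]=0,\qquad \mathbb E\big[\|\epsilon\|_2^k\mid X\big]\le\frac{k!}{2}M_\epsilon^{k-2}\sigma_\epsilon^2\quad(k\ge2), \tag{2}$$
with $M_\epsilon,\sigma_\epsilon>0$. We put $L=2M_\epsilon+3\sigma_\epsilon$.

### 3.2. Translation invariant Hilbert spaces

Fix weights $0\le\widehat K_\xi\le D_K^2$, and let $\widehat G_*=\{\xi:\widehat K_\xi>0\}$. The space $\mathcal H$ consists of the functions $w\in L^2$ with $\widehat w$ supported in $\widehat G_*$ and
$$\|w\|_{\mathcal H}^2=\sum_{\xi\in\widehat G_*}|w_\xi|^2<\infty,\qquad w_\xi=\widehat K_\xi^{-1/2}\,\widehat w(\xi).$$
We call the numbers $w_\xi$ the coordinates of $w$. Set
$$x_\xi=\widehat K_\xi^{1/2}\,\widehat X(\xi),\qquad \sigma_\xi=\mathbb E|x_\xi|^2,\qquad \kappa=D_XD_K,$$
so that $|x_\xi|\le\kappa$. The covariance operator $\Sigma$ multiplies the coordinate $w_\xi$ by $\sigma_\xi$. Let $J=\{\xi:\sigma_\xi>0\}$, and let $P$ be the projection onto the coordinates in $J$, that is, onto $(\ker\Sigma)^\perp$.

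### 3.3. Ridge regression

Given a sample $\mathbf Z=(X_i,Y_i)_{i=1}^n$ of independent copies of $(X,Y)$ and $\lambda>0$, the estimator is
$$w_n^\lambda=\operatorname*{argmin}_{w\in\mathcal H}\ \frac1n\sum_{i=1}^n\|X_i*w-Y_i\|_2^2+\lambda\|w\|_{\mathcal H}^2. \tag{3}$$
Write $\theta_\xi$ for the coordinates of $w_*$, and $\delta_\xi$ for those of $w_n^\lambda-w_*$. Lemma A.1 shows that
$$\delta_\xi=\frac{\eta_\xi-\lambda\theta_\xi}{s_\xi+\lambda},\qquad\text{where}\quad s_\xi=\frac1n\sum_{i=1}^n|x_{i,\xi}|^2,\quad \eta_\xi=\frac1n\sum_{i=1}^n\overline{x_{i,\xi}}\;\widehat{\epsilon_i}(\xi). \tag{4}$$

## 4. Theoretical analysis of the learning error

We measure the error in the norm of $\mathcal H$ and by the excess prediction error at a new input $X$. By (1), the latter is
$$\mathcal E(w_n^\lambda):=\mathbb E\big[\|X*w_n^\lambda-X*w_*\|_2^2\mid\mathbf Z\big]=\sum_{\xi\in J}\sigma_\xi|\delta_\xi|^2=\|\Sigma^{1/2}(w_n^\lambda-w_*)\|_{\mathcal H}^2. \tag{5}$$

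### 4.1. Main result

The following is Theorem 4.1 of [1], with its constants written out.

**Theorem 4.1.** *Let $J$ be countable, listed without repetition as $(\xi_\ell)_{\ell\in I}$ with $I\subset\{1,2,\dots\}$. Assume, for some $0\le r\le1/2$, the source condition*
$$R^2:=\sum_{\xi\in J}\frac{|\widehat{w_*}(\xi)|^2}{\widehat K_\xi\,\sigma_\xi^{2r}}<\infty. \tag{6}$$
*Assume also, for some $b\in[1,+\infty]$, the following decay condition, and define $Q$ accordingly:*
$$\begin{cases}\sum_{\ell}\sigma_{\xi_\ell}<\infty,\quad Q=\operatorname{Tr}\Sigma, & b=1,\\[2pt] \sigma_{\xi_\ell}\le A\ell^{-b},\quad Q=\frac b{b-1}A^{1/b}, & 1<b<+\infty,\\[2pt] \operatorname{card}I<\infty,\quad Q=\operatorname{card}I, & b=+\infty.\end{cases} \tag{7}$$
*Put $q=2r+1+b^{-1}$, $c=3\kappa^2/4$ and*
$$\lambda_n=c\,h_n,\qquad h_n=\begin{cases}n^{-1/q}, & (r,b)\ne(0,+\infty),\\ (\ln n)^2/n, & (r,b)=(0,+\infty).\end{cases}$$
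*For every $\tau>0$ there is an explicit $n_0(\tau)$ such that, for each $n\ge n_0(\tau)$, with probability at least $1-3e^{-\tau}$,*
$$\mathcal E(w_n^{\lambda_n})\le B^2\max\{\tau^2,\tau\}\,h_n^{2r+1} \tag{8}$$
*and, if $r>0$,*
$$\|w_n^{\lambda_n}-Pw_*\|_{\mathcal H}\le B\,c^{-1/2}\,n^{-r/q}, \tag{9}$$
*where $B=3L+3L\sqrt{Qc^{-1/b}}+2Rc^{r+1/2}$. In particular, if $w_*=\Sigma^rv_*$ with $v_*\in\mathcal H$ and $r>0$, then (9) bounds $\|w_n^{\lambda_n}-w_*\|_{\mathcal H}$.*

The threshold $n_0(\tau)$ is given at the end of Appendix A. Eigenvalues are counted with multiplicity, as in the proof in [1].

The bound (9) is stated in [1] with $w_*$ in place of $Pw_*$. The proof there uses the source condition in the form $w_*=\Sigma^rv_*$, under which the two coincide. Nothing more can hold, because Lemma A.1 gives
$$\|w_n^\lambda-w_*\|_{\mathcal H}^2=\|w_n^\lambda-Pw_*\|_{\mathcal H}^2+\|w_*-Pw_*\|_{\mathcal H}^2 .$$

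### 4.2. A priori assumptions and the constants

The quantities $R$ and $Q$ both enter the proof in [1], although the statement there does not list them among the parameters of the constants. Two examples show that neither can be omitted.

Take $G=\mathbb R/\mathbb Z$ and $\widehat K\equiv1$. Let $X=e_\ell$ with probability $p_\ell>0$ for $\ell=0,\dots,d$, where $p_0=1/2$. Then $\kappa=1$, $\sigma_\ell=p_\ell$ and $\|\Sigma\|=1/2$. With $r=1/2$ and $b=+\infty$ we have $\lambda_n=\frac34n^{-1/2}$, and the rate in (8) is $1/n$.

**Example 1 (source condition).** Let $d=2$, $\epsilon=0$ and $w_*=e_1$. By (4) and the law of large numbers, $n\,\mathcal E(w_n^{\lambda_n})\to 9/(16p_1)=9R^2/16$ almost surely. The limit is unbounded as $p_1\to0$, while $\|w_*\|_{\mathcal H}=1$.

**Example 2 (decay condition).** Let $w_*=0$ and $\epsilon=\pm X$, with an independent fair sign. Then (2) holds with $M_\epsilon=\sigma_\epsilon=1$. By (4) and the central limit theorem, $n\,\mathcal E(w_n^{\lambda_n})$ converges in law to a chi-squared variable with $Q=d+1$ degrees of freedom.

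### 4.3. Discussion

The two proofs compare as follows.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Error formula | Operator-valued feature map, sampling operators and their adjoints | The scalar identity (4) |
| Inputs | A perturbation lemma and the operator Bernstein inequality | A scalar estimate and a union bound |
| Noise | Pinelis' inequality, quoted | A one-step inequality, proved in full |
| The two norms | Two operator decompositions | One weighted sum |

The simpler route also gives slightly more. The estimates in [1] leave a factor depending on $\tau$ in (9), whereas we obtain the bound as stated there, without that factor. Moreover, the logarithm in the case $(r,b)=(0,+\infty)$ is avoidable. For $\tau\ge1$ and $\lambda=\kappa^2(\tau+\ln\operatorname{card}J)/n$, Proposition A.4 gives a prediction error of order $1/n$ for every $n$, with probability at least $1-2e^{-\tau}$.

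## 5. Conclusion

The learning bounds of [1] follow from a scalar formula for the error and two applications of Markov's inequality. Commutativity is what makes the formula scalar. On a non-Abelian compact group the covariance is only block diagonal, and the estimate on the inputs would need a replacement.

## Appendix A. Proofs

### A.1. Functional tools

**Lemma A.1.** *Identity (4) holds for all $\xi\in\widehat G_*$, and $w_n^\lambda=Pw_n^\lambda$ almost surely.*

*Proof.* By (1), the objective in (3) equals, up to a term independent of $w$,
$$\sum_{\xi\in\widehat G_*}\Big(\frac1n\sum_{i=1}^n\big|x_{i,\xi}(w_\xi-\theta_\xi)-\widehat{\epsilon_i}(\xi)\big|^2+\lambda|w_\xi|^2\Big).$$
It is continuous and strongly convex, so it has a unique minimizer, which must minimize each summand. This means $(s_\xi+\lambda)w_\xi=s_\xi\theta_\xi+\eta_\xi$, which is (4).

Almost surely, $X$ lies in a fixed separable subspace of $L^1$, so $\widehat X$ is supported in a fixed countable set. Hence, almost surely, $x_{i,\xi}=0$ for all $i$ and all $\xi\notin J$ simultaneously. The corresponding coordinates of $w_n^\lambda$ vanish. ∎

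If $J$ is empty, the theorem is now trivial. Otherwise, define
$$m_\xi=\max\{\sigma_\xi,\lambda\},\qquad N=\sum_{\xi\in J}\frac{\sigma_\xi}{m_\xi}=\sum_{\xi\in J}\min\Big\{1,\frac{\sigma_\xi}\lambda\Big\}>0 .$$
Under (7), this effective dimension satisfies
$$N\le\lambda^{-1}\operatorname{Tr}\Sigma<\infty\qquad\text{and}\qquad N\le Q\lambda^{-1/b}. \tag{10}$$
These bounds are immediate, except for the second when $1<b<+\infty$. In that case $N\le\int_0^\infty\min\{1,At^{-b}/\lambda\}\,dt=\frac b{b-1}(A/\lambda)^{1/b}$.

### A.2. Probabilistic tools

The first lemma bounds the denominator in (4), by Chernoff's classical method.

**Lemma A.2.** *With probability at least $1-Ne^{-n\lambda/\kappa^2}$, we have $s_\xi+\lambda\ge m_\xi/2$ for all $\xi\in J$.*

*Proof.* The inequality is automatic when $\sigma_\xi\le\lambda$. Every other frequency contributes $1$ to $N$, so there are at most $N$ of them. Fix one. Since $e^{-t}\le1-t/2$ on $[0,1]$,
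$$\mathbb E\,e^{-|x_\xi|^2/\kappa^2}\le1-\frac{\sigma_\xi}{2\kappa^2}\le e^{-\sigma_\xi/(2\kappa^2)}.$$
By independence, $\mathbb E\,e^{n(\sigma_\xi/2-s_\xi)/\kappa^2}\le1$. Markov's inequality gives $\mathbb P[\sigma_\xi/2-s_\xi>\lambda]\le e^{-n\lambda/\kappa^2}$, and a union bound concludes. ∎

The second lemma bounds the noise in the numerator.

**Lemma A.3.** *If $n\lambda\ge\kappa^2$ and $\tau\ge1$, then with probability at least $1-e^{-\tau}$,*
$$\Big(\sum_{\xi\in J}\frac{|\eta_\xi|^2}{m_\xi}\Big)^{1/2}\le\frac{3L}{2}\cdot\frac{\sqrt N+\tau}{\sqrt n}.$$

*Proof.* We work in $\ell^2(J)$. The left side equals $L\|S\|/\sqrt n$, where $S=V_1+\dots+V_n$ is a sum of independent copies of
$$V=\bigg(\frac{\overline{x_\xi}\;\widehat\epsilon(\xi)}{L\sqrt{n\,m_\xi}}\bigg)_{\xi\in J}.$$

*Moments of $V$.* Since $|x_\xi|^2\le\kappa^2\le nm_\xi$, we have $\|V\|\le\|\epsilon\|_2/L$. By (2), $\mathbb EV=0$. Expanding the exponential and using (2) with $M_\epsilon/L\le1/2$,
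$$\mathbb E\big[\|\epsilon\|_2^2\,e^{\|\epsilon\|_2/L}\mid X\big]\le\sigma_\epsilon^2\sum_{k\ge0}\binom{k+2}2 2^{-k}=8\sigma_\epsilon^2\le L^2 .$$
For $u\in\ell^2(J)$, the Cauchy–Schwarz inequality and conditioning on $X$ then give
$$\mathbb E\big[|\langle V,u\rangle|^2e^{\|V\|}\big]\le\mathbb E\bigg[\frac{\|\epsilon\|_2^2\,e^{\|\epsilon\|_2/L}}{nL^2}\sum_{\xi\in J}\frac{|x_\xi|^2}{m_\xi}|u_\xi|^2\bigg]\le\frac1n\sum_{\xi\in J}\frac{\sigma_\xi}{m_\xi}|u_\xi|^2 .$$
We use this in two ways: with $\sigma_\xi\le m_\xi$, and summed over the canonical basis vectors $u$. The results are
$$\mathbb E\big[|\langle V,u\rangle|^2e^{\|V\|}\big]\le\frac{\|u\|^2}n,\qquad \mathbb E\big[\|V\|^2e^{\|V\|}\big]\le\frac Nn. \tag{11}$$

*One step.* Let $\phi(z)=\sqrt{N+\|z\|^2}$, the norm of the pair $(\sqrt N,z)$. Fix $z\in\ell^2(J)$ and put
$$D=\phi(z+V)-\phi(z),\qquad y=\operatorname{Re}\big\langle V,\,z/\phi(z)\big\rangle .$$
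Both $|D|$ and $|y|$ are at most $\|V\|$, and $\mathbb Ey=0$. Expanding $(\phi(z)+D)^2=N+\|z+V\|^2$ gives
$$D-y=\frac{\|V\|^2-D^2}{2\phi(z)}\le\frac{\|V\|^2}{2\sqrt N}.$$
From $e^{y-D}\ge1+y-D$ and $e^y\le1+y+\frac12y^2e^{|y|}$ we obtain
$$e^D\le e^y+(D-y)e^D\le1+y+\frac12\Big(y^2+\frac{\|V\|^2}{\sqrt N}\Big)e^{\|V\|}.$$
By (11), $\mathbb Ee^D\le1+(1+\sqrt N)/(2n)$. Hence, for every $z$,
$$\mathbb E\,e^{\phi(z+V)}\le e^{\phi(z)}\,e^{(1+\sqrt N)/(2n)}.$$

*Iteration.* Apply this to $V_n,\dots,V_1$ in turn, each time conditioning on the earlier summands. Since $\phi(0)=\sqrt N$,
$$\mathbb E\,e^{\|S\|}\le\mathbb E\,e^{\phi(S)}\le e^{(1+3\sqrt N)/2}.$$
By Markov's inequality, with probability at least $1-e^{-\tau}$ we have $\|S\|\le\frac12(1+3\sqrt N)+\tau\le\frac32(\sqrt N+\tau)$. ∎

### A.3. Error decomposition

**Proposition A.4.** *If $n\lambda\ge\kappa^2$ and $\tau\ge1$, then with probability at least $1-e^{-\tau}-Ne^{-n\lambda/\kappa^2}$,*
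$$\Delta:=\Big(\sum_{\xi\in J}m_\xi|\delta_\xi|^2\Big)^{1/2}\le3L\,\frac{\sqrt N+\tau}{\sqrt n}+2R\lambda^{r+1/2}.$$

*Proof.* Since $0\le2r\le1$, we have $m_\xi\ge\sigma_\xi^{2r}\lambda^{1-2r}$. On the event of Lemma A.2, identity (4) therefore gives
$$\sqrt{m_\xi}\,|\delta_\xi|\le\frac{2|\eta_\xi|+2\lambda|\theta_\xi|}{\sqrt{m_\xi}}\le\frac{2|\eta_\xi|}{\sqrt{m_\xi}}+2\lambda^{r+1/2}\,\frac{|\theta_\xi|}{\sigma_\xi^{r}}.$$
Take norms in $\ell^2(J)$, and apply Lemma A.3 and (6). ∎

**Proof of Theorem 4.1.** For $\tau\le1$ there is nothing to prove, since $1-3e^{-\tau}<0$. Let $\tau>1$ and $\lambda=\lambda_n$. Put $T=\tau+\ln(1+\kappa^{-2}\operatorname{Tr}\Sigma)$ and $m_*=\inf_{\xi\in J}m_\xi$, so that $m_*\ge ch_n$. Suppose that $n\ge3$ and
$$\text{(a)}\quad\tfrac34nh_n\ge T+\ln n,\qquad\qquad\text{(b)}\quad nh_n^{2r}m_*\ge c\tau^2\quad\text{if }r>0 .$$

The left side of (a) is $n\lambda/\kappa^2$. Thus $n\lambda\ge\kappa^2$, so $N\le n\kappa^{-2}\operatorname{Tr}\Sigma$ by (10), and (a) gives $Ne^{-n\lambda/\kappa^2}\le e^{-\tau}$. The bound of Proposition A.4 therefore holds with probability at least $1-2e^{-\tau}$.

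Since $1/n\le h_n^q\le h_n^{2r+1}$, (10) gives $N/n\le Qc^{-1/b}h_n^{2r+1}$. On the event above,
$$\Delta\le(B-3L)\,h_n^{r+1/2}+\frac{3L\tau}{\sqrt n}\le B\tau\,h_n^{r+1/2}.$$
By (5), $\mathcal E(w_n^\lambda)\le\Delta^2$, which proves (8). If $r>0$, Lemma A.1 and (b) give
$$\|w_n^\lambda-Pw_*\|_{\mathcal H}\le\frac{\Delta}{\sqrt{m_*}}\le(B-3L)\,c^{-1/2}h_n^r+\frac{3L\tau}{\sqrt{nm_*}}\le Bc^{-1/2}h_n^r,$$
which proves (9).

It remains to say when (a) and (b) hold.

- If $q=1$, then $nh_n=\ln^2n$, and (a) holds once $\ln n\ge\frac43(T+1)$.
- If $q>1$, then $nh_n=n^{2\alpha}$ with $\alpha=(q-1)/(2q)$. Since $\ln n\le n^\alpha/\alpha$, (a) holds once $n^\alpha\ge\frac43(T+1/\alpha)$.
- If $r>0$ and $b<+\infty$, the left side of (b) is at least $cn^{1/(bq)}$, so (b) holds once $n\ge\tau^{2bq}$.
- If $r>0$ and $b=+\infty$, it is at least $\sigma_{\min}n^{1/q}$, where $\sigma_{\min}=\min_{\xi\in J}\sigma_\xi>0$. So (b) holds once $n\ge(c\tau^2/\sigma_{\min})^q$.

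Take for $n_0(\tau)$ the least integer $n\ge3$ that meets the applicable thresholds. ∎
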